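# The P₀ property and the stationary points of merit functions for semi-definite complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For complementarity problems over the nonnegative orthant, a stationary point of the Fischer–Burmeister merit function is a solution whenever the Jacobian is a $P_0$-matrix. Tseng asked for the semi-definite counterpart of this result. The known answers assume a Cartesian $P_0$ property, which on a single block is just monotonicity. We call a linear mapping $M$ a $P_0$ mapping if $u\mapsto Mu+wuw$ is nonsingular for every positive definite $w$. This class contains the Cartesian $P_0$ mappings and all mappings whose linear complementarity problems are uniquely solvable. We construct a new, continuously differentiable extension of the Fischer–Burmeister merit function. On linear problems, its stationary points are solutions for every constant term if and only if $M$ is $P_0$.

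The class is optimal up to a set of measure zero: for almost every other $M$, every merit function that is jointly continuous in the variable and the constant term has a spurious local minimizer for some constant term. We also show that Tseng's extension has spurious local minimizers on an open set of uniquely solvable $2\times2$ problems. So does every continuous, orthogonally invariant extension that is additive on diagonal matrices and has a nondegenerate second-order expansion at strictly complementary pairs.

*Keywords:* Semi-definite complementarity problems; Merit functions; $P_0$ property; Fischer–Burmeister function; Local minimizers

## 1. Introduction

A merit function turns a complementarity problem into a minimization problem. Descent methods find only stationary points, so the approach is useful to the extent that stationary points are solutions. For the nonlinear complementarity problem (NCP), the squared Fischer–Burmeister function [11] has this property whenever the Jacobian is a $P_0$-matrix [9,10]. One function thus covers both the monotone problems and the linear problems that are uniquely solvable for every constant term.

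Tseng [23] extended this function to the semi-definite complementarity problem (SDCP) and proved the stationary point property under monotonicity. His first open question [23, Section 8, Q1] asks whether monotonicity can be weakened to some semi-definite notion of $P_0$-matrix, perhaps expressed through eigenvalues. He records a positive answer in a 1997 report of Qi and Chen. The published results [4,18] use the Cartesian $P$ and $P_0$ properties, which go beyond monotonicity only when there are several blocks.

A single block nevertheless carries many well-posed nonmonotone problems. These include problems with the global unique solvability property of Gowda and Song [12,13,19]; see also the uniform nonsingularity property of Chua, Lin and Yi [6,7]. In this paper we determine, up to a set of measure zero, the linear mappings for which a merit function without spurious stationary points exists. We also give one function that works for all of them.

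Let $\mathscr S$ be the space of $n\times n$ real symmetric block-diagonal matrices with blocks of sizes $n_1,\dots,n_m$. It carries the inner product $\langle x,y\rangle:=\operatorname{tr}[xy]$ and the Frobenius norm. Let $\mathscr K$ be the cone of positive semi-definite matrices in $\mathscr S$. A pair $(a,b)$ is *complementary* if $a,b\in\mathscr K$ and $ab=0$. Given $F,G:\mathscr S\to\mathscr S$, the SDCP asks for an $x\in\mathscr S$ with

$$F(x)\in\mathscr K,\qquad G(x)\in\mathscr K,\qquad \langle F(x),G(x)\rangle=0, \tag{1}$$

that is, with $(F(x),G(x))$ complementary. In the *linear case* $F(x)=Mx+q$, $G(x)=x$, we write $\mathrm{SOL}(M,q)$ for the solution set. A *merit function* is a nonnegative function on $\mathscr S$ whose zeros are the solutions. A stationary point or local minimizer is *spurious* if it is not a solution.

Tseng's merit function is $\frac12\|\phi_T(F(x),G(x))\|^2$, where

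$$\phi_T(a,b):=(a^2+b^2)^{1/2}-a-b. \tag{2}$$

For scalars, $e=\phi_T(a,b)$ is also the unique solution of $(a+e)(b+e)=e^2/2$ with $a+e\ge0$ and $b+e\ge0$. We extend this description instead of the formula. Define $\phi(a,b)$ to be the matrix $e\in\mathscr S$ whose blocks $e_k$ satisfy

$$a+e\in\mathscr K,\quad b+e\in\mathscr K,\quad (a_k+e_k)(b_k+e_k)=\frac{\|e_k\|^2}{2n_k}\,I,\quad k=1,\dots,m. \tag{3}$$

Lemma 3.1 shows that $e$ exists and is unique. Set

$$\psi(a,b):=\tfrac12\|\phi(a,b)\|^2,\qquad f(x):=\psi(F(x),G(x)). \tag{4}$$

When all blocks have size one, $f$ is the usual Fischer–Burmeister merit function.

For positive definite (pd) $w\in\mathscr S$, let $Q_wu:=wuw$. We say that a linear mapping $M:\mathscr S\to\mathscr S$ is $P_0$ if

$$M+Q_w\ \text{ is nonsingular for every pd } w\in\mathscr S. \tag{5}$$

The name has been used for other extensions of $P_0$-matrices, but here it always means Eq. (5). Section 2 restates Eq. (5) in terms of eigenvalues. Our three main results are as follows.

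- A stationary point of $f$ is a solution whenever $\nabla G(x)^{-1}\nabla F(x)$ exists and is $P_0$. In the linear case, $f$ is free of spurious stationary points for all $q$ if and only if $M$ is $P_0$ (Theorem 3.1).
- For every $M$ that is not $P_0$ and lies outside a proper algebraic subset, every merit function that is continuous in $(x,q)$ has a spurious local minimizer for some $q$. This holds even if the merit function is designed for that particular $M$ (Theorem 4.1).
- The function in Eq. (2) has spurious local minimizers on an open set of uniquely solvable problems with one $2\times2$ block. Under a second-order regularity assumption, so does every continuous, orthogonally invariant extension that is additive on diagonal matrices (Theorem 5.1).

Thus, if $P_0$ is to include the uniquely solvable problems, as it does for the orthant, Tseng's question has a negative answer for Eq. (2) and a positive answer for Eq. (3).

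The ingredients of Eq. (3) have precedents. If its right-hand side is replaced by a fixed multiple of $I$, one obtains the smoothed minimum function studied in [5,15]. The linearization of that function involves the Nesterov–Todd scaling $Q_w$ [15]. Smoothing Newton methods commonly tie the smoothing parameter to the residual [20]. Here the tie is an exact equation, which eliminates the parameter.

We write $[z]_+$ or $\Pi(z)$ for the projection of $z$ onto $\mathscr K$. The projection residual

$$R(a,b):=b-[b-a]_+=\tfrac12\big(a+b-((b-a)^2)^{1/2}\big)$$

is Lipschitz continuous and vanishes exactly at complementary pairs [23, Section 2]. The adjoint of $M$ is $M^*$, and $\nabla F(x)$ is the adjoint of the derivative $DF(x)$. For $r,s\in\mathscr S$, the mapping $r\otimes s$ is $u\mapsto\langle s,u\rangle r$.

## 2. The P₀ property

This section relates Eq. (5) to eigenvalues and to earlier classes of mappings.

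**Lemma 2.1.** *For $u,v\in\mathscr S$, the following are equivalent:*

(a) *$v=wuw$ for some pd $w\in\mathscr S$.*

(b) *The product $uv$ is diagonalizable with real nonnegative eigenvalues, and $u$, $v$, $uv$ have the same rank.*

**Proof.** Assume (a) and put $\tilde u:=w^{1/2}uw^{1/2}$. Then $v=w^{1/2}\tilde uw^{1/2}$ and $uv=w^{-1/2}\tilde u^2w^{1/2}$, which gives (b).

Assume (b), and choose a real block-diagonal $h$ with $h^{-1}uvh$ diagonal. The symmetric matrices $\tilde u:=h^{-1}uh^{-T}$ and $\tilde v:=h^Tvh$ have a symmetric product, so they commute. After multiplying $h$ by a block-diagonal orthogonal matrix, we may assume that both are diagonal. Then $\tilde u_{ii}\tilde v_{ii}\ge0$, and the rank condition says that $\tilde u_{ii}=0$ exactly when $\tilde v_{ii}=0$. Hence $\tilde v=d\tilde ud$ for a positive diagonal $d$, and (a) holds with $w=h^{-T}dh^{-1}$. □

Thus $M$ fails to be $P_0$ exactly when, for some $u\ne0$, the matrix product $u(Mu)$ is diagonalizable with nonpositive eigenvalues and has the same rank as $u$ and $Mu$.

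Recall that $M$ is *Cartesian $P_0$* if every $u\ne0$ has a block $u_k\neq0$ with $\langle u_k,(Mu)_k\rangle\ge0$ [4,18]. Monotone mappings are Cartesian $P_0$, and for $m=1$ the two notions coincide.

**Proposition 2.1.** *The following hold:*

(a) *If $n_1=\dots=n_m=1$, then $M$ is $P_0$ if and only if its principal minors are nonnegative.*

(b) *Every Cartesian $P_0$ mapping is $P_0$.*

(c) *If $\mathrm{SOL}(M,q)$ has at most one element for every $q$, then $M$ is $P_0$.*

**Proof.** (a). Here $Q_w$ is an arbitrary positive diagonal matrix $d$. The polynomial $\det(M+d)$ is affine in each entry of $d$. Its coefficients are the principal minors of $M$, including the empty minor $1$. It is positive if all these minors are nonnegative. Otherwise it takes both signs, because each of its monomials can be made to dominate.

(b). If $Mu=-wuw$, then $\langle u_k,(Mu)_k\rangle=-\|w_k^{1/2}u_kw_k^{1/2}\|^2<0$ whenever $u_k\ne0$.

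(c). Suppose $Mu=-wuw$ with $u\ne0$, and put $\tilde u:=w^{1/2}uw^{1/2}$. Define

$$x^\pm:=w^{-1/2}[\pm\tilde u]_+w^{-1/2},\qquad y^\pm:=w^{1/2}[\mp\tilde u]_+w^{1/2}.$$

Both pairs $(y^\pm,x^\pm)$ are complementary, $x^+-x^-=u$, and $y^+-y^-=Mu$. So $x^+$ and $x^-$ are distinct solutions for $q:=y^+-Mx^+$. □

Part (c) covers the uniformly nonsingular linear mappings [6]. It also covers $Mu=huh^T$ with $h+h^T$ pd [19], which need not be monotone.

## 3. A new extension of the Fischer–Burmeister function

We now analyze Eqs. (3) and (4). The key fact is that the pairs $(\nabla_a\psi,\nabla_b\psi)$ are exactly the pairs described in Lemma 2.1.

**Lemma 3.1.** *The following hold:*

(a) *Eq. (3) has a unique solution $\phi(a,b)$. The function $\phi$ is continuous and positively homogeneous, and*

$$(2-\sqrt2)\|R(a,b)\|\le\|\phi(a,b)\|\le(2+\sqrt2)\|R(a,b)\|. \tag{6}$$

(b) *$\psi$ is continuously differentiable. For each $(a,b)$, there are a pd $w\in\mathscr S$ and numbers $\theta_k$ with $|\theta_k|\le1/\sqrt2$ such that*

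$$(\nabla_a\psi)_k=-\frac{((I+Q_w)^{-1}\phi)_k}{1-\theta_k},\qquad \nabla_b\psi=Q_w\nabla_a\psi. \tag{7}$$

(c) *For every $u\in\mathscr S$ and every pd $w\in\mathscr S$, there is a pair $(a,b)$ with $\nabla_a\psi(a,b)=u$ and $\nabla_b\psi(a,b)=wuw$.*

**Proof.** All assertions can be checked block by block, so assume $m=1$.

(a). For $s\ge0$, the conditions $a+e,\,b+e\in\mathscr K$ and $(a+e)(b+e)=s^2I$ imply that the two factors commute. These conditions are therefore equivalent to

$$e=E(s):=\tfrac12\Big(\big((b-a)^2+4s^2I\big)^{1/2}-a-b\Big).$$

So Eq. (3) amounts to the scalar equation

$$s=\|E(s)\|/\sqrt{2n}. \tag{8}$$

Diagonalizing $b-a$ shows that $\|E(s)-E(s')\|\le\sqrt n\,|s-s'|$. The right-hand side of Eq. (8) is thus a contraction of $[0,\infty)$ with constant $1/\sqrt2$. This gives existence, uniqueness and continuity. Homogeneity follows from uniqueness. Since $E(0)=-R$,

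$$\|\phi+R\|\le\sqrt n\,s=\|\phi\|/\sqrt2,$$

and Eq. (6) follows.

(b). First let $\phi(a,b)\ne0$, so that $s>0$. The implicit function theorem applies to Eq. (8), because its right-hand side has derivative at most $1/\sqrt2$ in $s$. Hence $s$ and $\phi$ are analytic near $(a,b)$.

Put $w:=(a+\phi)/s$, which is pd. Differentiate the identities $a+\phi=s^2(b+\phi)^{-1}$ and $\psi=ns^2$ to obtain

$$(I+Q_w)\,d\phi=-da-Q_w\,db+\frac{d\psi}{ns}\,w .$$

Take the inner product with $g:=(I+Q_w)^{-1}\phi$ and use $d\psi=\langle\phi,d\phi\rangle$. This gives

$$(1-\theta)\,d\psi=-\langle g,\,da+Q_w\,db\rangle,\qquad \theta:=\frac{\langle g,w\rangle}{ns}=\frac{\langle\phi,\,w(I+w^2)^{-1}\rangle}{ns}.$$

We have $\|w(I+w^2)^{-1}\|\le\sqrt n/2$ and $\|\phi\|=\sqrt{2n}\,s$. Hence $|\theta|\le1/\sqrt2$, and Eq. (7) holds.

The mapping $Q_w$ is self-adjoint and positive definite. So Eq. (7) bounds the norms of both partial gradients by $(2+\sqrt2)\|\phi\|$. At a complementary pair, Eq. (6) shows that $\psi$ is differentiable with gradient zero. The bound just obtained gives continuity of the gradient there, and Eq. (7) holds with $w=I$ and $\theta=0$.

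(c). If $u=0$, take $a=b=0$. Otherwise put

$$e:=-(u+wuw),\quad s:=\|e\|/\sqrt{2n},\quad a:=sw-e,\quad b:=sw^{-1}-e.$$

Then $\phi(a,b)=e\neq0$. By the proof of (b), the gradient of $\psi$ at $(a,b)$ is $(u,wuw)/(1-\theta)$. By homogeneity, the pair $(1-\theta)(a,b)$ has the required gradient. □

The proof shows that evaluating $\psi$ and its gradient takes one spectral decomposition and one scalar equation per block.

**Theorem 3.1.** *Let $F$ and $G$ be differentiable and let $f$ be given by Eq. (4). Then the following hold:*

(a) *$f$ is a differentiable merit function for Eq. (1).*

(b) *Suppose $\nabla G(x)$ is invertible and $\nabla G(x)^{-1}\nabla F(x)$ is $P_0$. Take $\phi$ and $w$ from Lemma 3.1 at $(F(x),G(x))$. Then the equation*

$$\big(DF(x)+Q_wDG(x)\big)d=(I+Q_w)\phi$$

*has a unique solution $d$, and $\langle\nabla f(x),d\rangle\le-2(2-\sqrt2)f(x)$. In particular, if $x$ is stationary, then $x$ is a solution.*

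(c) *In the linear case, $f$ is free of spurious stationary points for every $q$ if and only if $M$ is $P_0$.*

**Proof.** Part (a) follows from Lemma 3.1(a) and (b).

(b). By Eq. (7),

$$\nabla f=(\nabla F+\nabla G\,Q_w)\nabla_a\psi.$$

The mapping in parentheses equals $\nabla G(\nabla G^{-1}\nabla F+Q_w)$, so it is nonsingular. Its adjoint is the mapping in the equation for $d$. Therefore $d$ exists and is unique, and

$$\langle\nabla f,d\rangle=\langle\nabla_a\psi,(I+Q_w)\phi\rangle=-\sum_{k=1}^m\frac{\|\phi_k\|^2}{1-\theta_k}\le-(2-\sqrt2)\|\phi\|^2 .$$

(c). Sufficiency follows from (b), since Eq. (5) is invariant under taking adjoints. If $M$ is not $P_0$, then $M^*u+wuw=0$ for some $u\ne0$ and some pd $w$. Take $(a,b)$ from Lemma 3.1(c), and set $x:=b$ and $q:=a-Mb$. Then $\nabla f(x)=M^*u+wuw=0$. Since $\nabla_a\psi(a,b)\ne0$, we have $f(x)>0$. □

**Corollary 3.1.** *Let $F$ and $G$ be continuously differentiable and satisfy the hypothesis of Theorem 3.1(b) at every $x$. Suppose $\|R(F(x),G(x))\|\to\infty$ as $\|x\|\to\infty$. Then the solution set is nonempty, compact and connected. From any starting point, steepest descent on $f$ with the Armijo rule generates a bounded sequence whose cluster points are solutions.*

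*In the linear case, these conclusions hold for every $q$ if $M$ is $P_0$ and $\mathrm{SOL}(M,0)=\{0\}$.*

**Proof.** By Eq. (6), $f$ has compact level sets. Its global minimizers and the cluster points of steepest descent are stationary, so they are solutions.

Suppose the solution set is a union of two disjoint nonempty compact sets. On the boundary of a small neighborhood of one of them, $f$ is bounded below by some $c>0$. Every path between the two sets crosses this boundary. The mountain pass theorem [1] then gives a stationary point with value at least $c$, contrary to Theorem 3.1(b).

In the linear case, $\|R(Mx+q,x)\|\ge\|R(Mx,x)\|-\|q\|$. If $\mathrm{SOL}(M,0)=\{0\}$, the right-hand side tends to infinity by homogeneity. □

## 4. Arbitrary merit functions

Our next aim is to show that the class in Theorem 3.1(c) cannot be enlarged by a set of positive measure. A *merit family* for $M$ is a continuous function $(x,q)\mapsto f_q(x)\ge0$ such that $f_q(x)=0$ if and only if $x\in\mathrm{SOL}(M,q)$. It may depend on $M$ in any way.

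Call $M$ *unstable* if there are a $q$, an isolated point $x$ of $\mathrm{SOL}(M,q)$, a closed ball $B$ centered at $x$, and a sequence $q^j\to q$, such that $\mathrm{SOL}(M,q^j)\cap B=\emptyset$ for all $j$.

**Lemma 4.1.** *If $M$ is unstable, then every merit family for $M$ has a spurious local minimizer for some $q$.*

**Proof.** Shrink $B$ so that $x$ is the only zero of $f_q$ in $B$. For large $j$, continuity shows that $f_{q^j}(x)$ is smaller than the minimum of $f_{q^j}$ on the boundary of $B$. So $f_{q^j}$ attains its minimum over $B$ at an interior point, and this minimum is positive. □

We study instability through the normal map [21]

$$N(z):=z+(M-I)\Pi(z).$$

The correspondence $x=\Pi(z)$, $z=x-Mx-q$ identifies $\mathrm{SOL}(M,q)$ with $N^{-1}(-q)$, continuously in all variables. Hence $M$ is unstable if some $z$ is isolated in its fiber $N^{-1}(N(z))$ and $N$ is not open at $z$.

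The projection $\Pi$ is analytic at nonsingular matrices, and its derivative there is self-adjoint with norm at most one. Let $\mathscr B$ be the closure of the set of these derivatives; it is compact. Sun and Sun [22] proved that $\Pi$ is semismooth. In particular, for fixed $z$ and $h\to0$,

$$\Pi(z+h)-\Pi(z)-\Omega h=o(\|h\|) \tag{9}$$

whenever $\Omega$ is a limit of derivatives of $\Pi$ at nonsingular points tending to $z+h$.

Call $M$ *regular* if $I+(M-I)\Omega$ is nonsingular for every $\Omega\in\mathscr B$. The next lemma is related to Robinson's homeomorphism theorem for polyhedral sets [21]. It can also be derived from the index theorem of Ma and Sun [16]. We give a direct proof for the cone $\mathscr K$.

**Lemma 4.2.** *If $M$ is regular and not unstable, then $N$ is injective, and hence $M$ is $P_0$.*

**Proof.** *Step 1: $N$ is proper and open, and has finite fibers.* The inverses of the mappings $I+(M-I)\Omega$, $\Omega\in\mathscr B$, are uniformly bounded. By Eq. (9), every $z$ is therefore isolated in its fiber. Since $N$ is positively homogeneous, $N^{-1}(0)=\{0\}$ and $N$ is proper. So its fibers are finite. Since $M$ is not unstable, $N$ is open.

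*Step 2: $N$ is a local homeomorphism outside a set of codimension at least three.* Let $\mathscr Y$ be the set of matrices having a block with nullity at least two. It is closed and semialgebraic, and has codimension at least three.

Fix $z\notin\mathscr Y$, and let $\Lambda$ index its singular blocks. For $k\in\Lambda$, the zero eigenvalue of block $k$ is simple. It extends to an analytic eigenvalue $\lambda_k(z')$ for $z'$ near $z$. Its eigenprojection $e_k(z')$ is analytic and equals $\nabla\lambda_k(z')$. Thus

$$\Pi(z')=\Pi_0(z')+\sum_{k\in\Lambda}\max\{0,\lambda_k(z')\}\,e_k(z')$$

with $\Pi_0$ analytic. The Clarke Jacobian of $N$ at $z$ is contained in the set of mappings

$$J(t):=I+(M-I)\Big(D\Pi_0(z)+\sum_{k\in\Lambda}t_k\,e_k(z)\otimes e_k(z)\Big),\qquad t\in[0,1]^\Lambda .$$

By regularity, $\det J(t)\ne0$ at every vertex of this cube. We claim that these determinants have the same sign.

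Suppose first that $\Lambda=\{k\}$. On the two sides of the hypersurface $\lambda_k=0$, the map $N$ coincides with two local diffeomorphisms that agree on the hypersurface. If their orientations were opposite, $N$ would send both sides to the same side of the image hypersurface. This contradicts openness.

In general, consider two vertices that differ only in coordinate $k$. Their Jacobians are the limits, as $\delta\downarrow0$, of the two one-sided Jacobians at a point

$$z+\delta\sum_{l\in\Lambda\setminus\{k\}}\pm e_l(z),$$

with suitable signs. Only block $k$ is singular at this point. The previous case therefore shows that adjacent vertices give the same sign, which proves the claim.

The function $\det J(t)$ is affine in each $t_k$, so it has no zero on the cube. Clarke's inverse function theorem [8] now shows that $N$ is a local homeomorphism at $z$.

*Step 3: $N$ is injective.* The set $\mathscr W:=N(\mathscr Y)$ is closed and semialgebraic, and has codimension at least three. The same is true of $N^{-1}(\mathscr W)$, since $N$ is semialgebraic with finite fibers [2]. The complements of these two sets are therefore connected and simply connected. Between these complements, $N$ is a proper local homeomorphism. It is thus a covering map, and hence a homeomorphism.

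If two distinct points had the same image, they would have disjoint neighborhoods with overlapping open images. A point of the overlap outside $\mathscr W$ would then have two preimages, which is impossible. So $N$ is injective, and Proposition 2.1(c) applies. □

When $M$ is not regular, we use the curvature of $\mathscr K$ to create a fold. By a *block projection* we mean one of the $2^m$ mappings that keep some blocks and set the others to zero.

**Lemma 4.3.** *Suppose $M$ is not regular, but $I+(M-I)\Omega$ is nonsingular for every block projection $\Omega$. Then $M$ is a limit of unstable mappings.*

**Proof.** Write $A:=M-I$. Choose $h\ne0$ and $\Omega=\lim_j D\Pi(z^j)$, with each $z^j$ nonsingular, such that $h+A\Omega h=0$. Then $\Omega h\ne0$.

If every block of $z^j$ is definite, then $D\Pi(z^j)$ is a block projection. So, for large $j$, the matrix $z^j$ has an indefinite block. A rank-one change of $A$ that tends to zero with $j$ makes $h+A\,D\Pi(z^j)h$ vanish. It therefore suffices to treat the case $\Omega=D\Pi(z)$, where $z$ is nonsingular and has an indefinite block.

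Since $\det(I+A^*\Omega)=\det(I+A\Omega)=0$, there is an $\ell\ne0$ with $\ell+A^*\Omega\ell=0$. Again $\Omega\ell\ne0$.

We have $D^2\Pi(z)\ne0$. Indeed, let $\xi,\eta$ be unit eigenvectors of one block of $z$, with eigenvalues $\lambda>0>\lambda'$. Then

$$\operatorname{tr}\Pi\big(z+t(\xi\eta^T+\eta\xi^T)\big)=\operatorname{tr}\Pi(z)+\frac{t^2}{\lambda-\lambda'}+o(t^2).$$

A nonzero polynomial does not vanish on an open set. So we can choose $(h',\ell')$ arbitrarily near $(h,\ell)$ with

$$\langle\ell',D^2\Pi(z)[h',h']\rangle\ne0. \tag{10}$$

Put $u:=\Omega h'$, $v:=\Omega\ell'$, $r:=h'+Au$ and $r':=\ell'+A^*v$. The matrices $r,r'$ are small, while $u,v$ stay away from zero. Since $\Omega$ is self-adjoint, $\langle v,r\rangle=\langle u,r'\rangle$. Hence

$$A':=A-\frac{r\otimes u}{\|u\|^2}-\frac{v\otimes r'}{\|v\|^2}+\frac{\langle v,r\rangle\,v\otimes u}{\|u\|^2\|v\|^2}$$

is near $A$ and satisfies

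$$A'u=-h',\qquad A'^*v=-\ell'. \tag{11}$$

For $J:=I+A'\Omega$, this gives $Jh'=0$ and $J^*v=0$.

We may also arrange that $\dim\ker J=1$. Suppose the dimension is larger. Since $\Omega$ is injective on $\ker J$, there is a $y\perp u$ that is not orthogonal to $\Omega(\ker J)$. There is also a $y'\perp v$ outside the range of $J$. Adding a small nonzero multiple of $y'\otimes y$ to $A'$ preserves Eq. (11) and lowers $\dim\ker J$ by one. We repeat this as needed.

Let $N'$ be the normal map of $M':=I+A'$. Its derivative at $z$ is $J$, whose range is $v^\perp$. By the implicit function theorem, the points $z'$ near $z$ with $N'(z')-N'(z)\in\mathbb Rv$ form a smooth curve $z(t)=z+th'+O(t^2)$. On this curve,

$$\langle v,N'(z(t))-N'(z)\rangle=ct^2+o(t^2),\qquad c:=-\tfrac12\langle\ell',D^2\Pi(z)[h',h']\rangle.$$

By Eq. (10), $c\neq0$. Thus $z$ is isolated in its fiber, and no point $N'(z)-\tau cv$ with $\tau>0$ has a preimage near $z$. Hence $M'$ is unstable. □

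**Theorem 4.1.** *Fix the block sizes. The following hold:*

(a) *There is a proper algebraic subset $\mathscr E$ of the space of linear mappings on $\mathscr S$ such that every $M\notin\mathscr E$ satisfies exactly one of these alternatives:*

- (i) *$M$ is $P_0$, and the function in Eq. (4) has no spurious stationary point for any $q$.*
- (ii) *$M$ is unstable, and every merit family for $M$ has a spurious local minimizer for some $q$.*

(b) *Every $M$ that is not $P_0$ is a limit of mappings satisfying* (ii).

**Proof.** (a). By Theorem 3.1(c) and Lemma 4.1, every $P_0$ mapping satisfies (i) and every unstable mapping satisfies (ii). The alternatives exclude each other because Eq. (4) defines a merit family.

Let $\mathscr E_0$ be the set of mappings that are neither $P_0$ nor unstable. Both properties are first-order statements over the reals, so $\mathscr E_0$ is semialgebraic by the Tarski–Seidenberg theorem [2].

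Suppose $\mathscr E_0$ has nonempty interior. For each block projection $\Omega$, the function $\det(I+(M-I)\Omega)$ is a nonzero polynomial in $M$. Choose an interior point $M$ at which none of these polynomials vanishes. If $M$ is regular, Lemma 4.2 says that it is $P_0$. If not, Lemma 4.3 says that it is a limit of unstable mappings. Both conclusions contradict the choice of $M$.

So $\mathscr E_0$ has empty interior. Being semialgebraic, it lies in a proper algebraic subset $\mathscr E$.

(b). Let $Mu=-wuw$ with $u\ne0$. Choose $u'$ near $u$ so that the eigenvalues of $w^{1/2}u'w^{1/2}$ are nonzero and have distinct absolute values. A small rank-one change of $M$ gives an $M'$ with $M'u'=-wu'w$.

The product $-u'(M'u')$ has $n$ distinct positive eigenvalues. This remains true when $M'$ is replaced by any nearby mapping. By Lemma 2.1, no mapping near $M'$ is $P_0$. Those outside $\mathscr E$ satisfy (ii). □

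An exceptional set is needed in (a). Take two blocks of size one and $M(x_1,x_2)=(x_2,x_1)$, which is not $P_0$. Isolated solutions occur only when $q_1q_2>0$, and they persist when $q$ is perturbed. So this mapping is not unstable either.

## 5. Additive merit functions

On diagonal matrices, Tseng's function is the sum of its scalar versions. On a block of size at least two, the function in Eq. (4) does not have this property. We show here that, under mild regularity, the property has to be given up.

Until the end of Example 5.1, let $m=1$ and $n=2$. Let $r_\vartheta$ be the rotation through the angle $\vartheta$, and put $M_\vartheta u:=\frac12r_\vartheta ur_\vartheta^T$.

**Lemma 5.1.** *Let $\mathscr U$ be the set of linear mappings $M$ such that*

$$\operatorname{tr}[u(Mu)]+2\big(\max\{0,\det[u(Mu)]\}\big)^{1/2}>0\qquad\forall u\ne0. \tag{12}$$

*Then $\mathscr U$ is an open cone that contains $M_\vartheta$ for $0\le\vartheta<\pi/2$. Every $M\in\mathscr U$ is $P_0$, and $\mathrm{SOL}(M,q)$ is a singleton for every $q$.*

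**Proof.** Openness follows from compactness of the unit sphere. If $u$ has eigenvalues $t\pm\rho$, then the left-hand side of Eq. (12) for $M_\vartheta$ is

$$t^2+\rho^2\cos2\vartheta+|t^2-\rho^2|.$$

This is at least $\rho^2(1+\cos2\vartheta)$, and it equals $2t^2$ when $\rho=0$. Hence $M_\vartheta\in\mathscr U$.

Let $M\in\mathscr U$ and $x,x'\in\mathrm{SOL}(M,q)$. Put $y:=Mx+q$, $y':=Mx'+q$ and $u:=x-x'$. Then

$$u(Mu)=(x-x')(y-y')=-(x+x')(y+y').$$

This matrix has real nonpositive eigenvalues. By the arithmetic–geometric mean inequality, the left-hand side of Eq. (12) is nonpositive. Thus $u=0$. Proposition 2.1(c) shows that $M$ is $P_0$, and Corollary 3.1 gives existence. □

Let $\Psi:\mathscr S\times\mathscr S\to[0,\infty)$ be continuous and vanish exactly at complementary pairs. Consider the following assumptions.

**A1** (invariance). $\Psi(pap^T,pbp^T)=\Psi(a,b)$ for every orthogonal $p$.

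**A2** (additivity). For diagonal $a,b$, we have $\Psi(a,b)=\psi_0(a_{11},b_{11})+\psi_0(a_{22},b_{22})$. Here $\psi_0$ is symmetric and positively homogeneous of degree two, and for some $\gamma>0$ and $\nu>1$,

$$\psi_0(s,1)=\tfrac12s^2-\gamma s|s|^\nu+o(|s|^{\nu+1})\qquad(s\to0). \tag{13}$$

**A3** (nondegenerate expansion). At $\bar a:=\operatorname{diag}[0,\frac12]$ and $\bar b:=\operatorname{diag}[1,0]$, there is a quadratic form $H$ with

$$\Psi(\bar a+u,\bar b+v)=H(u,v)+o(\|u\|^2+\|v\|^2).$$

Moreover, $\kappa:=H(\sigma,0)>0$, where $\sigma:=\begin{bmatrix}0&1\\1&0\end{bmatrix}$.

The scalar Fischer–Burmeister merit function satisfies Eq. (13) with $\nu=2$ and $\gamma=\frac12$. Up to a positive factor, Eq. (13) also holds for the Kanzow–Kleinmichel functions [14] and the $p$-norm functions [3].

Tseng's function $\frac12\|\phi_T\|^2$ satisfies A1–A3. For A3, note that $\phi_T$ is smooth near $(\bar a,\bar b)$ and vanishes there. Its derivative in the direction $(\sigma,0)$ is $-\frac23\sigma$, so $\kappa=\frac49$.

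**Theorem 5.1.** *Let $\Psi$ satisfy A1–A3. There is a nonempty open set of pairs $(M,q)$, with $M\in\mathscr U$, for which $x\mapsto\Psi(Mx+q,x)$ has a spurious local minimizer.*

**Proof.** We first work with the limiting mapping

$$\bar Mu:=M_{\pi/2}u=\tfrac12(\operatorname{tr}[u]I-u),$$

which commutes with orthogonal conjugation. For $\varepsilon>0$, put

$$\omega:=1+1/\kappa,\qquad \bar q:=\operatorname{diag}[1,-\omega],\qquad f_\varepsilon(x):=\Psi(\bar Mx+\varepsilon\bar q,\,x).$$

*Step 1: $f_\varepsilon$ has no zero.* A zero would satisfy $x\in\mathscr K$ and $\frac12\det[x]I+\varepsilon x\bar q=0$. If $\det x>0$, this makes $\bar q$ negative definite. If $\det x=0$, it gives $x=0$, and then complementarity requires $\bar q\in\mathscr K$. Both are false.

*Step 2: a lower bound on the unit sphere.* We claim that

$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-2}\min_{\|x\|=1}f_\varepsilon(x)\ge\tfrac25. \tag{14}$$

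By A1 with $p=\operatorname{diag}[1,-1]$, the form $H$ has no terms that couple diagonal and off-diagonal entries. Its diagonal part is determined by A2. Thus, for diagonal $v$,

$$H(u,v)=\tfrac12u_{11}^2+\tfrac12v_{22}^2+\kappa u_{12}^2. \tag{15}$$

To prove Eq. (14), it suffices to consider sequences $\varepsilon\downarrow0$ and $x_\varepsilon$ with $\|x_\varepsilon\|=1$ and $f_\varepsilon(x_\varepsilon)=O(\varepsilon^2)$. For any cluster point $x$, the pair $(\bar Mx,x)$ is complementary, so $x$ has eigenvalues $1$ and $0$.

Conjugate $x_\varepsilon$ to $\operatorname{diag}[(1-\xi^2)^{1/2},\xi]$, where $\xi\to0$. The same conjugation takes $\bar q$ to a matrix $\tilde q$ with

$$t:=\tilde q_{11}\in[-\omega,1],\qquad \tilde q_{12}^2=(1-t)(t+\omega).$$

By A1, A3 and Eq. (15),

$$f_\varepsilon(x_\varepsilon)=\tfrac12(\tfrac12\xi+\varepsilon t)^2+\tfrac12\xi^2+\kappa\varepsilon^2(1-t)(t+\omega)+o(\varepsilon^2+\xi^2).$$

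It follows that $\xi=O(\varepsilon)$. Minimizing the first two terms over $\xi$ gives

$$\varepsilon^{-2}f_\varepsilon(x_\varepsilon)\ge\tfrac25t^2+\kappa(1-t)(t+\omega)-o(1).$$

The first two terms on the right sum to at least $\frac25$. This is clear for $t\le-1$. For $|t|\le1$, it follows from $\kappa(t+\omega)\ge1\ge\frac25(1+t)$. This proves Eq. (14).

*Step 3: a smaller value inside the sphere.* At $x=\varepsilon\operatorname{diag}[\rho,-\frac25]$, assumption A2 gives, as $\rho\to\infty$,

$$\begin{aligned}\varepsilon^{-2}f_\varepsilon(x)&=\psi_0(\tfrac45,\rho)+\psi_0(\tfrac12\rho-\omega,-\tfrac25)\\
&=\tfrac25-\gamma(\tfrac45)^{\nu+1}\rho^{1-\nu}+\gamma(\tfrac25)^{\nu+1}(\tfrac12\rho)^{1-\nu}+o(\rho^{1-\nu})\\
&=\tfrac25-\tfrac34\gamma(\tfrac45)^{\nu+1}\rho^{1-\nu}+o(\rho^{1-\nu}).\end{aligned}$$

This quantity does not depend on $\varepsilon$. Fix $\rho$ so that it is less than $\frac25$, and then fix a sufficiently small $\varepsilon$.

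By the three steps, $f_\varepsilon$ is positive on the closed unit ball, and its value at some interior point is less than its minimum on the unit sphere. Both facts persist for all $(M,q)$ near $(\bar M,\varepsilon\bar q)$, and together they give a spurious local minimizer. By Lemma 5.1, the open set $\mathscr U$ meets every neighborhood of $\bar M$. □

For Tseng's function, an instance can be checked by hand.

**Example 5.1.** Let $Mu:=r_\vartheta ur_\vartheta^T$, where $0<\vartheta<\pi/2$ and $\cot\vartheta=1/25$. This is an orthogonal mapping in $\mathscr U$. Let $\beta:=\operatorname{diag}[\frac12,-\frac12]$ and $q:=\beta-M\beta$. Write $b=x=\beta+u$ and $a=Mx+q=\beta+Mu$, and let $f_T(x):=\frac12\|\phi_T(a,b)\|^2$.

The matrix $a-b$ has eigenvalues $\pm\zeta$ for some $\zeta\ge0$. The traceless part of $u+Mu$ then has eigenvalues $\pm\zeta/25$. So the eigenvalues $s_1\ge s_2$ of $a+b$ satisfy

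$$s_1-s_2\ge2(1-\zeta/25). \tag{16}$$

Since $a^2+b^2=\frac12((a+b)^2+\zeta^2I)$, we have

$$f_T=\tfrac12(t_1^2+t_2^2),\qquad\text{where } s_i=2t_i+(\zeta^2+2t_i^2)^{1/2}.$$

The set $\{x:\zeta\le2,\ f_T(x)\le\frac16\}$ is compact. It contains $x=\beta+\frac{\sqrt2}3I$, at which $\zeta=0$ and $f_T=\frac16$. On this set, Eq. (16) gives $s_1-s_2\ge1.84$.

The set contains no solution, because $f_T=0$ forces $s_1=s_2$. It also contains no point with $\zeta=2$, because at such a point

$$s_1-s_2\le2|t_1-t_2|+\tfrac12|t_1^2-t_2^2|\le2\sqrt{2/3}+\tfrac16<1.8 .$$

A minimizer of $f_T$ over this set is therefore a spurious local minimizer. By Theorem 3.1, the only stationary point of the function in Eq. (4) is the unique solution.

Tseng's question also asks for a $P$-matrix result for the implicit Lagrangian [17]. That function is additive, but it has $\gamma=0$ in Eq. (13), so Theorem 5.1 does not apply. This part of the question has a short positive answer for arbitrary block sizes.

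**Proposition 5.1.** *Let $F,G$ be differentiable, and let $x$ be a stationary point of the implicit Lagrangian $\psi_\alpha(F(x),G(x))$ of [23, Section 5], with $\alpha>1$. Suppose $M:=\nabla G(x)^{-1}\nabla F(x)$ exists and $\mathrm{SOL}(M,q)$ has at most one element for every $q$. Then $x$ satisfies Eq. (1).*

**Proof.** Put $a:=F(x)$ and $b:=G(x)$. The formulas of [23, Lemma 5.1(b)] can be written as $\nabla_a\psi_\alpha=u-u'$ and $\nabla_b\psi_\alpha=v'-v$, where

$$u:=[b-a/\alpha]_+,\quad v:=[a-\alpha b]_+,\quad u':=[b-\alpha a]_+,\quad v':=[a-b/\alpha]_+ .$$

The pairs $(v,u)$ and $(v',u')$ are complementary. Stationarity says that $M(u-u')=v-v'$. So $u$ and $u'$ both lie in $\mathrm{SOL}(M,v-Mu)$, which gives $u=u'$ and $v=v'$. Hence $\nabla\psi_\alpha(a,b)=0$. Since $\psi_\alpha$ is positively homogeneous of degree two, $\psi_\alpha(a,b)=0$. By [23, Lemma 5.1(a)], $x$ is a solution. □

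## 6. Topics for future research

Theorem 3.1(c) is exact for the function in Eq. (4). The comparison with all other merit functions in Theorem 4.1 leaves an exceptional set. We close with three questions.

Q1: Suppose $\mathrm{SOL}(M,0)=\{0\}$ and some merit family for $M$ has no spurious local minimizer. Must $M$ be $P_0$? The example at the end of Section 4 does not satisfy the first hypothesis.

Q2: Corollary 3.1 assumes that the residual is coercive. For $G=I$, is the solution set connected whenever it is bounded and every $\nabla F(x)$ is $P_0$?

Q3: Theorem 5.1 uses A3 and Eq. (13). Without these assumptions, can an additive merit function be free of spurious stationary points on the whole $P_0$ class?
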